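# Valuation-Based Systems for the Jiroušek–Vejnarová–Daniel Composition of Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composition of belief functions introduced by Jiroušek, Vejnarová, and Daniel (JVD) has been described as the composition operator of a valuation-based system (VBS) with an alternative rule of combination. We show that this rule is not associative, and that on three or more variables no VBS has the JVD composition as its composition operator. We then ask how close a VBS can come. A *repair* is a VBS of basic probability assignments, with focal elements in a given family and with the usual marginalization, that reproduces the JVD composition when a positive marginal is replaced by another marginal. We consider families on a common finite state space that are closed under projection, join, and renaming, and that contain equality and all nonempty sets of states of a single variable. These families obey a dichotomy. If every member is a rectangular relation, then on every finite set of variables there are repairs whose composition operators converge to the JVD composition, uniformly over dominated pairs. Otherwise there is no repair on 16 or more variables. For the family of all nonempty sets, a repair exists exactly when there are at most two variables.

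## 1. Introduction

Valuation-based systems (VBS) [17] describe an uncertainty calculus by three operators: combination, marginalization, and removal. Jiroušek and Shenoy [11] used them to define composition in every such calculus. For the Dempster-Shafer (D-S) theory, their operator can produce negative masses. The older composition of Jiroušek, Vejnarová, and Daniel (JVD) [12] never does. In Section 8 of [11], the JVD operator is placed in the VBS framework by means of an alternative rule of combination, and the meaning of the resulting calculus is left as an open problem. Later work studies composition in separative valuation algebras [14], and conditions under which the two operators for belief functions agree [9, 10].

The alternative rule turns out not to be associative, and we show that no other rule can take its place. This leads to the question studied here. *For which kinds of focal elements can the JVD calculus be turned into a VBS without negative masses?* We require only that the VBS agree with the JVD operator when a positive marginal of a belief function is replaced by a new one. We call such a VBS a repair.

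We answer the question for *conservative* families of focal elements. These are families, closed under the operations of the calculus, that permit all belief functions on a single variable and restrict only the dependence among variables. If all members of the family are rectangular, repairs exist on every finite set of variables and approximate the JVD operator arbitrarily well. If one member is not rectangular, no repair exists on 16 or more variables. The first statement does not need conservativity. The second makes no assumption of linearity, continuity, or symmetry about the rule of combination.

The closest mathematical work comes from tensor categories. The equation that governs repairs is essentially the defining equation of a regular measure in the sense of Harman and Snowden [8]. Snowden [18] solved it for the category of all finite sets and found two solutions, both signed. Solutions also arise from Knop's degree functions [13, 19]. A degree function must be invariant under all pullbacks, including restriction to a single fibre. Our construction needs no degree function, and works for every finite algebra with a Mal'tsev operation, even when the fibres of a projection have different sizes. Its product form is modelled on Gaschütz's formula for groups [6] and on [13]. Mal'tsev varieties are also studied through their surjections in [16]. Our negative result is related to the theorem of Anscombe, Macpherson, Steinhorn, and Wolf [1] that unstable homogeneous graphs are not limits of finite structures with exact counting. Here the weights are arbitrary nonnegative reals and the relations have unbounded arity.

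Section 2 gives the definitions, and Section 3 shows that an exact description is impossible. Section 4 reduces repairs to random sets with conditionally independent projections. Sections 5 and 6 prove the two halves of the dichotomy. Section 7 makes a comparison with the D-S theory, and Section 8 concludes.

## 2. Valuation-Based Systems and Families of Focal Elements

Let $\Phi$ be a finite set of variables, each with the same finite state space $\Omega$, where $|\Omega|\ge 2$. For $s\subseteq\Phi$, let $\Omega_s=\Omega^s$. The projection of $A\subseteq\Omega_s$ to $r\subseteq s$ is denoted by $A_r$. The *join* $A\bowtie A'$ of $A\subseteq\Omega_r$ and $A'\subseteq\Omega_s$ consists of the points of $\Omega_{r\cup s}$ whose projections lie in $A$ and $A'$.

**Valuation-Based Systems.** We use the axioms of [11, 17]. Every valuation is for a set of variables. Combination $\oplus$ is commutative and associative, and both it and removal $\ominus$ take the union of the domains. Variables can be marginalized out in any order. If $\rho$ and $\sigma$ are for $r$ and $s$, and $X\in r\setminus s$, then $(\rho\oplus\sigma)^{-X}=\rho^{-X}\oplus\sigma$ (*local computation*). For normal $\rho$,
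$$\rho\oplus\rho\ominus\rho=\rho,\qquad (\pi\oplus\theta)\ominus\rho=\pi\oplus(\theta\ominus\rho).$$
Total conflict is represented by an absorbing zero valuation for each domain. The composition of normal valuations for $r$ and $s$ is
$$\rho\triangleright\sigma=\rho\oplus\sigma\ominus\sigma^{\downarrow r\cap s}.$$

**The JVD Composition.** A basic probability assignment (BPA) for $s$ is a probability distribution on the nonempty subsets of $\Omega_s$. Sets of positive mass are its *focal elements*. Its marginals are its images under projection.

Suppose $\rho$ and $\sigma$ are BPAs for $r$ and $s$, and let $v=r\cap s$. The pair is *dominated* if every focal element of $\rho^{\downarrow v}$ is focal for $\sigma^{\downarrow v}$. For such a pair, the JVD composition $\rho\trianglerighteq\sigma$ is given by
$$(\rho\trianglerighteq\sigma)(A\bowtie A')=\frac{\rho(A)\,\sigma(A')}{\sigma^{\downarrow v}(A_v)}$$
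for focal elements $A$ of $\rho$ and $A'$ of $\sigma$ with $A_v=A'_v$. All other masses are zero.

**Families.** A *family* $\mathcal F$ is a collection of nonempty relations on $\Omega$ that contains $\Omega$ and the equality relation, and is closed under renaming of variables, projection, and nonempty joins. Thus it contains every nonempty relation definable from its members by conjunction and existential quantification. Its members for the variables $s$ form the set $\mathcal F_s$. A BPA for $s$ is *positive* if its set of focal elements is exactly $\mathcal F_s$. Marginals of positive BPAs are positive.

We call $\mathcal F$ *conservative* if it contains every nonempty subset of $\Omega$. We call it *rectangular* if, for every member $A$ and every division of its variables into two groups,
$$(a,c),\ (a,d),\ (b,c)\in A\quad\Longrightarrow\quad (b,d)\in A .$$
The nonempty affine subspaces over the two-element field form a conservative rectangular family. A family containing a logical disjunction or implication is not rectangular.

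A *polymorphism* of $\mathcal F$ is an operation on $\Omega$ that preserves every member when applied coordinatewise. Let $\mathbf\Omega$ be the algebra on $\Omega$ whose operations are all the polymorphisms. The following facts are classical [2, 7, 15].

**Proposition 1.** *The members of $\mathcal F_s$ are exactly the nonempty subalgebras of $\mathbf\Omega^s$. The family is rectangular if and only if it has a Mal'tsev polymorphism, i.e., a polymorphism $m$ with $m(x,y,y)=x=m(y,y,x)$. In any algebra $A$ with such an operation, reflexive subalgebras of $A^2$ are congruences, congruences permute, and the congruence lattice is modular.*

## 3. The JVD Composition Is Not a VBS Composition

The alternative rule of [11], written here as $\odot$, gives $A\bowtie A'$ a mass proportional to $\rho(A)\sigma(A')$ whenever $A$ and $A'$ have the same projection to $r\cap s$.

**Example 1.** Let $\{0,1\}\subseteq\Omega$. Let $\alpha$ for $\{X\}$ and $\beta$ for $\{Y\}$ each have the single focal element $\{0,1\}$. Let $\gamma$ for $\{X,Y\}$ have the single focal element $\{0,1\}^2$. Let $\mu$ give mass $1/2$ to each of $\{0,1\}^2$ and $\Delta=\{(0,0),(1,1)\}$. Then
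$$(\alpha\odot\beta)\odot\mu=\gamma,\qquad \alpha\odot(\beta\odot\mu)=\mu .$$
So $\odot$ is not associative.

Changing the rule or enlarging the class of valuations does not help.

**Theorem 1.** *Suppose $\mathcal F$ is conservative and $|\Phi|\ge3$. There is no VBS whose normal valuations include the BPAs with focal elements in $\mathcal F$, which marginalizes them as usual, and in which $\rho\triangleright\sigma=\rho\trianglerighteq\sigma$ for all dominated pairs of them.*

*Proof:* Suppose there is one. For normal $\pi$, write $M_\pi\theta=\theta\oplus\pi$ and $D_\pi\theta=\theta\ominus\pi$. On a valuation of the form $\theta_1\oplus\theta_2$, each of these maps may be applied to either factor. Hence they preserve the class of such valuations and commute on it.

For $z\in\{0,1\}$, let $\tau_z$ be the BPA for $\{X,Y,Z\}$ that gives mass $1/2$ to each of $\{0,1\}^2\times\{0\}$ and $\Delta\times\{z\}$. Its marginals include $\alpha,\beta,\mu$ of Example 1 and the unique BPA $\varepsilon$ for $\emptyset$. For each marginal $\pi$ we have $\tau_z=\pi\trianglerighteq\tau_z=M_\pi D_\pi\tau_z$. In particular, $\tau_z$ lies in the class above.

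Since $\gamma=\alpha\trianglerighteq\beta=\alpha\oplus\beta\ominus\varepsilon$, we get $\gamma\trianglerighteq\tau_z=D_\mu D_\varepsilon M_\alpha M_\beta\,\tau_z$. Therefore
$$M_\mu M_\varepsilon D_\alpha D_\beta\,(\gamma\trianglerighteq\tau_z)=\tau_z .$$
But $\gamma\trianglerighteq\tau_z$ has the single focal element $\{0,1\}^2\times\{0\}$ for both values of $z$, while $\tau_0\ne\tau_1$. □

We therefore keep only the simplest case of the JVD operator.

**Repairs.** A *repair for $\mathcal F$ on $\Phi$* is a VBS whose valuations for $s\subseteq\Phi$ are the zero valuation and the BPAs with focal elements in $\mathcal F_s$. The BPAs are normal and are marginalized as usual, and
$$\rho\triangleright\sigma=\rho\trianglerighteq\sigma\quad\text{whenever } r\subseteq s \text{ and } \sigma^{\downarrow r}\text{ is positive.}\tag{1}$$
Condition (1) says that composition replaces the marginal $\sigma^{\downarrow r}$ by $\rho$ and keeps the conditional masses $\sigma(B)/\sigma^{\downarrow r}(B_r)$.

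## 4. Repairs and Neutral BPAs

Let $\iota$ be a BPA for $\Phi$ with focal elements in $\mathcal F$, and let $\mathbf R$ be a random set with distribution $\iota$. For $A\in\mathcal F_r$, write $\iota(A)=\Pr(\mathbf R_r=A)$. We call $\iota$ *neutral* if, for all $r,s\subseteq\Phi$, the projections $\mathbf R_r$ and $\mathbf R_s$ are conditionally independent given $\mathbf R_{r\cap s}$, in the ordinary probabilistic sense. With $v=r\cap s$, this means
$$\sum_{B\in\mathcal F_{r\cup s}:\ B_r=A,\ B_s=A'}\iota(B)=\frac{\iota(A)\,\iota(A')}{\iota(A_v)}\tag{2}$$
whenever $A_v=A'_v$ and $\iota(A_v)>0$.

**Theorem 2.**

1. *Every positive neutral BPA $\iota$ defines a repair in which, for all dominated pairs,*
$$(\rho\triangleright\sigma)(B)=\frac{\rho(B_r)\,\sigma(B_s)}{\sigma^{\downarrow v}(B_v)}\cdot\frac{\iota(B)\,\iota(B_v)}{\iota(B_r)\,\iota(B_s)},\qquad 0/0=0.\tag{3}$$
2. *In every repair, the identity valuation for $\Phi$ is a neutral BPA $\iota$ whose marginals for proper subsets of $\Phi$ are positive. Equation (3) holds whenever $r,s\neq\Phi$ and $\sigma^{\downarrow v}$ is positive.*

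By (2), the second factor in (3) is the conditional probability of $B$ given its two projections. Thus a repair assigns the JVD mass to each pair $(A,A')$ and spreads it over the sets with these projections.

*Proof:* 1. Represent $\rho$ by its density $d_\rho=\rho(\mathbf R_r)/\iota(\mathbf R_r)$, regarded up to a positive factor. Let $\oplus$ multiply densities and let $\ominus$ divide them, with $x/0=0$. Marginalization is conditional expectation. If $X\in r\setminus s$ and $u=(r\cup s)\setminus\{X\}$, neutrality gives
$$E[d_\rho d_\sigma\mid\mathbf R_u]=d_\sigma\,E[d_\rho\mid \mathbf R_{r\setminus\{X\}}],$$
which is local computation. The other axioms are immediate. The density $d_\rho d_\sigma/d_{\sigma^{\downarrow v}}$ gives the masses (3), and they sum to one by (2). For $r\subseteq s$ the second factor is $1$, so (1) holds.

2. Take a positive $\sigma$ for $s$ and put $\iota_s=\sigma\ominus\sigma$. By (1), $\rho\oplus\iota_s=\rho\triangleright\sigma=\rho$ for all BPAs $\rho$ for $s$. So $\iota_s$ is the identity for $s$.

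If $r\subseteq s$, then $\sigma=\sigma^{\downarrow r}\triangleright\sigma=\iota_r\oplus\sigma$. Removing $\sigma$ gives $\iota_s=\iota_r\oplus\iota_s$. For arbitrary $r,s$ it follows that $\iota_r\oplus\iota_s=\iota_r\oplus\iota_s\oplus\iota_{r\cup s}=\iota_{r\cup s}$. Local computation then gives $\iota_\Phi^{\downarrow r}=\iota_r\oplus\iota_\emptyset=\iota_r$. Put $\iota=\iota_\Phi$.

*Positivity.* Suppose $r\ne\Phi$ and $\iota(A)=0$ for some $A\in\mathcal F_r$. Then $r\ne\emptyset$. Choose $X\notin r$ and $Y\in r$. The members $A\times\Omega$ and $A\bowtie\{X=Y\}$ of $\mathcal F_{r\cup\{X\}}$ are distinct and both project to $A$. Choose positive BPAs $\sigma\ne\sigma'$ that differ only on these two sets. They have a common marginal $\pi$ for $r$, and (1) gives $\iota_r\triangleright\sigma=\iota_r\triangleright\sigma'$. Combining both sides with $\pi$ gives $\sigma=\sigma'$, a contradiction.

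*Neutrality.* For $r\neq\Phi$ we now have $\iota_r\ominus\iota_r=\iota_r$. Hence removing $\iota_r$ does not change a valuation for a superset of $r$. For $\rho$ for $r$ and $u\supseteq r$, condition (1) therefore gives
$$(\rho\oplus\iota_u)(B)=(\rho\triangleright\iota_u)(B)=\rho(B_r)\,\iota(B)/\iota(B_r).\tag{4}$$
Let $r,s\ne\Phi$ and $u=r\cup s$, and let $\delta_A$ have the single focal element $A\in\mathcal F_r$. Local computation gives $(\delta_A\oplus\iota_u)^{\downarrow s}=\delta_{A_v}\oplus\iota_s$. By (4), the two sides are the distributions of $\mathbf R_s$ given $\mathbf R_r=A$ and given $\mathbf R_v=A_v$. This proves conditional independence, which is trivial if $r$ or $s$ is $\Phi$.

*The formula.* Put $\kappa=\iota_v\triangleright\sigma$ and $\lambda=\kappa\oplus\iota_u$. Then $\kappa^{\downarrow v}=\iota_v$, so $\lambda^{\downarrow r}=\iota_r$, and
$$\rho\triangleright\sigma=\rho\oplus\kappa=\rho\oplus\lambda=\rho\triangleright\lambda.$$
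Evaluating $\kappa$, $\lambda$, and $\rho\triangleright\lambda$ by (1), (4), and (1) gives (3). □

## 5. Repairs for Rectangular Families

In this section $\mathcal F$ is rectangular, with Mal'tsev polymorphism $m$, but need not be conservative. An *algebra* is a finite nonempty algebra in the variety generated by $\mathbf\Omega$. All maps are homomorphisms.

An *amalgam* of surjections $A\to C\leftarrow A'$ is a subalgebra of the fibre product $A\times_CA'$ that projects onto both factors. A surjection is *prime* if its kernel is an atom of the congruence lattice. For surjections $e:A\to C$ and $f:C'\to C$, let $N(f,e)$ be the number of surjections $h:C'\to A$ with $eh=f$.

**Proposition 2.** *Suppose $e:A\to C$ is prime and $f:C'\to C$ is surjective. Then the pullback $e':A\times_CC'\to C'$ is prime. The amalgams other than $A\times_CC'$ are the graphs of the $N(f,e)$ surjections $h$ with $eh=f$.*

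*Proof:* Let $D$ be an amalgam. Let $\eta,\theta',\kappa$ be the kernels of its maps to $A,C',C$. Then $\eta\wedge\theta'=0$, the congruence $\kappa$ covers $\eta$, and $\theta'\le\kappa$.

If $\theta'\le\eta$, then $\theta'=0$ and $D$ is a graph of the stated kind. Otherwise $\kappa=\eta\circ\theta'$. Given $(a,c')\in A\times_CC'$, choose points of $D$ with first coordinate $a$ and with second coordinate $c'$, respectively. They are $\kappa$-related, so $(a,c')\in D$. Thus $D$ is the whole fibre product. By modularity the intervals $[0,\theta']$ and $[\eta,\kappa]$ are isomorphic, so $\theta'$ is an atom. Finally, the fibre product is not a graph, since $e$ is not injective. □

The key step is that $N(f,e)$ is the increment of an invariant of prime surjections. The two cases in the proof are the abelian and non-abelian cases of commutator theory [4].

**Proposition 3.** *One can assign to each prime surjection $e$ an integer $\nu(e)\geq0$, invariant under isomorphism, so that in the situation of Proposition 2,*
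$$\nu(e')=\nu(e)+N(f,e).\tag{5}$$

*Proof:* Let $\theta=\ker e$. Call $e$ *abelian* if $m$ is a homomorphism from
$$A^{[3]}=\{(x,y,z)\in A^3: e(x)=e(y)=e(z)\}$$
to $A$. The corresponding algebra for $e'$ is $A^{[3]}\times_CC'$. It projects onto $A^{[3]}$, and $m$ leaves the $C'$ coordinate unchanged. So $e'$ is abelian exactly when $e$ is.

*Abelian case.* Let $\nu(e)$ be the number of sections of $e$, i.e., of homomorphisms $j:C\to A$ with $ej=\mathrm{id}$.

Suppose $B$ is a subalgebra of $A$ with $e(B)=C$. The set
$$\{(x,m(x,b,b')):\ (x,b,b')\in A^{[3]},\ b,b'\in B\}$$
is a reflexive subalgebra of $A^2$ contained in $\theta$. Hence it is $0$ or $\theta$. If it is $0$, taking $x=b$ shows that $e$ is injective on $B$, so $B$ is the image of a section. If it is $\theta$, every element of $A$ has the form $m(x,b,b')$ with $x,b,b'\in B$, so $B=A$.

The sections of $e'$ correspond to the homomorphisms $h:C'\to A$ with $eh=f$. By the preceding paragraph, each such $h$ is either surjective or equal to $jf$ for a unique section $j$ of $e$, and not both. This is (5).

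*Non-abelian case.* We first show that there is a largest congruence $\psi$ with $\psi\wedge\theta=0$.

For any congruence $\psi$ with $\psi\wedge\theta=0$, and for $x\,\theta\,y\,\psi\,z$, the element $m(x,y,z)$ is the unique $w$ with $x\,\psi\,w\,\theta\,z$. So $m$ is a homomorphism on the algebra of these triples.

Suppose $\psi_1\wedge\theta=\psi_2\wedge\theta=0$ but $\theta\le\psi_1\circ\psi_2$. For $(x,y,z)\in A^{[3]}$, choose $u$ with $y\,\psi_1\,u\,\psi_2\,z$, and put $w=m(x,y,u)$. Then $w\,\theta\,u$ and $w\,\psi_2\,m(x,y,z)\,\theta\,z$. By uniqueness,
$$m(x,y,z)=m(m(x,y,u),u,z).$$
The right side is a homomorphism on the algebra of all such quadruples $(x,y,z,u)$, and this algebra projects onto $A^{[3]}$. So $e$ is abelian, a contradiction. Since $\theta$ is an atom, the congruences meeting it in $0$ are therefore closed under joins. Let $\psi$ be the largest one.

Put $S=A/\psi$ and $T=A/(\psi\vee\theta)$, with induced surjections $\bar e:S\to T$ and $g:C\to T$. By modularity $\bar e$ is prime, and by permutability $A\cong S\times_TC$. Define
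$$\nu(e)=N(g,\bar e).$$

Now let $\eta$ be the kernel of $A\times_CC'\to A$, and let $\theta'=\ker e'$. The largest congruence meeting $\theta'$ in $0$ contains $\eta$. A congruence above $\eta$ meets $\theta'$ in $0$ exactly when it does not contain $\eta\vee\theta'$, which is the preimage of $\theta$. So this largest congruence is the preimage of $\psi$, and $\nu(e')=N(gf,\bar e)$.

Let $k':C'\to S$ be a surjection with $\bar ek'=gf$. The image of $(k',f):C'\to S\times_TC\cong A$ is an amalgam of $\bar e$ and $g$. By Proposition 2, either $(k',f)$ is onto $A$, or $k'=kf$ for a unique surjection $k$ with $\bar ek=g$. The two alternatives are exclusive, and they occur $N(f,e)$ and $N(g,\bar e)$ times. This is (5). □

**Theorem 3.** *Write the map from an algebra $A$ to the one-element algebra as a composite of prime surjections $e_1,\dots,e_\ell$. The polynomial*
$$\omega(A)=\prod_{i=1}^{\ell}\bigl(t-\nu(e_i)\bigr)$$
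*depends only on the isomorphism type of $A$. For all surjections $A\to C\leftarrow A'$,*
$$\sum_{D\text{ amalgam}}\omega(D)=\frac{\omega(A)\,\omega(A')}{\omega(C)},\tag{6}$$
*and $\deg\omega(A\times_CA')=\deg\omega(A)+\deg\omega(A')-\deg\omega(C)$.*

*Proof:* For the first assertion, use induction on $|A|$. It suffices to compare factorizations that begin with different atoms $\theta_1,\theta_2$. Put $A_i=A/\theta_i$ and $\bar A=A/(\theta_1\vee\theta_2)$. The maps $p_i:A_i\to\bar A$ are prime, and $A\cong A_1\times_{\bar A}A_2$.

A surjection between $A_1$ and $A_2$ over $\bar A$ has its kernel strictly below an atom, so it is an isomorphism. Hence $N(p_1,p_2)=N(p_2,p_1)$. Call this number $N$. By (5), the two products are
$$(t-\nu(p_2)-N)(t-\nu(p_1))\,\omega(\bar A)\quad\text{and}\quad(t-\nu(p_1)-N)(t-\nu(p_2))\,\omega(\bar A).$$
They agree, because either $N=0$, or $p_1\cong p_2$ and $\nu(p_1)=\nu(p_2)$.

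For the remaining assertions, again use induction on $|A|$. They are trivial if $A\to C$ is an isomorphism. Otherwise factor it through a prime $e:A\to A_1$. Each amalgam $D$ of $A\to C\leftarrow A'$ maps onto an amalgam $D_1$ of $A_1\to C\leftarrow A'$. Those that map onto a given $D_1$ correspond to the amalgams of $e$ and the projection $f:D_1\to A_1$. By Proposition 2 and (5), their total weight is
$$\omega(D_1)\bigl(t-\nu(e)-N(f,e)\bigr)+N(f,e)\,\omega(D_1)=\omega(D_1)\bigl(t-\nu(e)\bigr).$$
Summing over $D_1$ gives (6). The degree formula follows because $A\times_CA'\to A_1\times_CA'$ is a pullback of $e$, and hence is prime. □

**Theorem 4.** *Suppose $\mathcal F$ is rectangular and $\Phi$ is finite. There is a constant $K=K(\mathcal F,\Phi)$ such that, for every sufficiently large real $t$, there is a repair whose composition $\triangleright_t$ satisfies*
$$\sum_B\bigl|(\rho\triangleright_t\sigma)(B)-(\rho\trianglerighteq\sigma)(B)\bigr|\le K/t$$
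*for all dominated pairs of BPAs with focal elements in $\mathcal F$.*

*Proof:* For large $t$, the finitely many monic polynomials $\omega(B)$, with $B\in\mathcal F_s$ and $s\subseteq\Phi$, are positive. Let $z$ be the sum of $\omega(a)$ over the members $a\subseteq\Omega$ of $\mathcal F$, and put
$$\iota(B)=\omega(B)/z^{|s|}\qquad(B\in\mathcal F_s).$$

By Proposition 1, the members with projections $A$ and $A'$ are exactly the amalgams of $A\to A_v\leftarrow A'$. So (6) gives (2). Taking $A'$ to be a member for a single new variable, and summing over $A'$, shows that these functions are consistent under marginalization. Their value for $s=\emptyset$ is $1$. Hence they are the marginals of a positive neutral BPA, and Theorem 2 supplies a repair.

In (3), the join receives the fraction
$$\frac{\omega(A\bowtie A')\,\omega(A_v)}{\omega(A)\,\omega(A')}$$
of the JVD mass of $(A,A')$. This is a ratio of monic polynomials of equal degree, so it is $1-O(1/t)$. There are only finitely many pairs $(A,A')$. □

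**Example 2.** For affine subspaces over the two-element field, a prime surjection from dimension $k$ to dimension $k-1$ is abelian and has $2^k$ sections. Hence $\omega(B)=\prod_{k=1}^{\dim B}(t-2^k)$. For $\alpha,\beta$ of Example 1, the BPA $\alpha\triangleright_t\beta$ gives mass $(t-4)/(t-2)$ to $\{0,1\}^2$, and mass $1/(t-2)$ to each of the relations $X=Y$ and $X\ne Y$. When $t=2^n$ with $n>|\Phi|$, the random set $\mathbf R$ is the affine hull of $n$ independent uniform points.

## 6. Non-Rectangular Families

In this section $\mathcal F$ is conservative and not rectangular. In particular, we may fix the values of variables when defining members.

A *sort* is a two-element subset of $\Omega$ whose elements are labelled $0$ and $1$. We write $X\vee Y$ for the relation $\{(1,1),(1,0),(0,1)\}$. The next statement is a form of the local-to-global principle for Mal'tsev operations [5].

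**Proposition 4.** *There are sorts $P$ and $Q$ such that the relation $X\vee Y$ on $P\times Q$ belongs to $\mathcal F$.*

*Proof:* Choose a member $T$ with as few variables as possible such that $(a,c),(a,d),(b,c)\in T$ and $(b,d)\notin T$. Suppose the first group has at least two variables, and write $a=(a_1,a'')$ and $b=(b_1,b'')$. The member
$$\{(x'',y):\ \exists x_1\ \ (x_1,x'',y)\in T\text{ and }(x_1,x'',c)\in T\}$$
has fewer variables and contains $(a'',c),(a'',d),(b'',c)$. So it contains $(b'',d)$, with some witness $x_1=w$. The member $\{(x_1,y):(x_1,b'',y)\in T\}$ also has fewer variables, and it contains $(w,c),(w,d),(b_1,c)$. So it contains $(b_1,d)$, a contradiction.

By symmetry, both groups are single variables. Intersect $T$ with $\{a,b\}\times\{c,d\}$. □

**Typed Members.** Suppose a repair exists on $\Phi$, where $|\Phi|\ge3$. Let $\iota$ and $\mathbf R$ be as in Theorem 2. Assign a sort $a_X$ to each variable $X$. Call a member *typed* if its projection to each of its variables $X$ is exactly $a_X$.

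By neutrality, $\mathbf R_s$ and the $\mathbf R_X$ for $X\notin s$ are mutually independent. So conditioning on the event that $\mathbf R$ is typed divides the probability of each typed $B\in\mathcal F_s$ by $\prod_{X\in s}\iota(a_X)$. This preserves (2). From now on we use this conditional distribution. It is neutral, each $\mathbf R_X$ is constant, and every typed member for a proper subset of $\Phi$ has positive probability.

**Proposition 5.** *The distribution of a projection of $\mathbf R$ is unchanged when one of its variables is replaced by an unused variable of the same sort. Hence two of its variables of the same sort can be interchanged if an unused variable of that sort exists.*

*Proof:* Let $X,X'\notin s$ have the same sort. Let $H$ be the event that $X=X'$ at every point of $\mathbf R$. It has positive probability. Since $\mathbf R_X$ and $\mathbf R_{X'}$ are constant, neutrality shows that $H$ is independent of $\mathbf R_{s\cup\{X\}}$, and also of $\mathbf R_{s\cup\{X'\}}$. On $H$ these two projections coincide up to renaming, so they have the same distribution. An interchange consists of three replacements. □

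**Theorem 5.** *Suppose $\mathcal F$ is conservative and not rectangular. Then there is no repair if $|\Phi|\ge16$. If $\mathcal F$ contains the order $\le$ on some sort, there is no repair if $|\Phi|\ge3$.*

*Proof:* Suppose a repair exists.

*Case 1: $\mathcal F$ contains $\le$ on some sort.* Give this sort to all variables. Write $X<Y$ for the event that $\mathbf R_{XY}$ is exactly the relation $\le$. By Proposition 5, these events have a common probability $l>0$ for all ordered pairs among $X,Y,Z$.

By neutrality, each of the events $X<Y<Z$ and $X<Z<Y$ has probability $l^2$, and so does the event that both $X<Y$ and $X<Z$. The first two events are disjoint. Each implies the third, because $<$ is transitive on typed members. So $l^2\ge2l^2$, a contradiction.

Now assume that Case 1 does not occur and that $|\Phi|\ge16$. Two cases remain.

*Case 2: $\mathcal F$ contains a three-element relation on $P\times P$ for some sort $P$.* After relabelling, this relation is $\vee$. Put $Q=P$.

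*Case 3: there is no such sort.* Take $P$ and $Q$ from Proposition 4.

In Case 2, neither $X\ne Y$ nor $\neg X\vee\neg Y$ on $P$ belongs to $\mathcal F$, since composing either with $\vee$ gives an order. In Case 3, $\ne$ belongs to $\mathcal F$ on neither sort, since composing it on both sides with the relation of Proposition 4 gives $\vee$ on the other sort. In both cases, therefore,
$$\text{every typed member on }P\times P\text{ is equality, }\vee,\text{ or }P^2.\tag{7}$$

Give sort $P$ to two variables $X,X'$, and sort $Q$ to all others. The latter include $Z_1,Z_2,Y_1,\dots,Y_{11}$ and a spare variable. Write $Z=(Z_1,Z_2)$, and call the interchange of $Z_1$ and $Z_2$ *the swap*. Define a typed member $G$ for $(Z_1,Z_2,Y)$ by
$$G=\begin{cases}\{111,\,110,\,101,\,011\}&\text{in Case 2,}\\ Q^3&\text{in Case 3.}\end{cases}$$
In Case 2, $G$ is the join of the three pairwise disjunctions. Put
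$$C=G_Z,\qquad E_1=C\bowtie(X\vee Z_1),\qquad E_2=C\bowtie(X\vee Z_2).$$
The swap fixes $C$ and $G$, and it exchanges the distinct members $E_1$ and $E_2$. Each of $G,E_1,E_2$ contains $C\times\{1\}$.

*Step 1. If a typed member $T$ for $(Z,Y_1,\dots,Y_k)$ has $T_Z=C$ and $T_{ZY_j}=G$ for all $j$, then the swap fixes $T$.*

In Case 2, the points of $T$ with $Z\ne11$ are exactly $(1,0,1,\dots,1)$ and $(0,1,1,\dots,1)$, so the claim holds.

In Case 3, it suffices to show that a typed member on variables of sort $Q$, no two of which are identically equal, is a full cube. Indeed, this gives $T=Q^2\times T_{Y_1\dots Y_k}$.

Take a counterexample with as few variables as possible, and a point $w$ outside it. Its proper projections are full cubes, so it contains every point that differs from $w$ in exactly one coordinate. Fix all coordinates except $i$ and $j$ as in $w$. The resulting binary member omits $(w_i,w_j)$ and contains both of its neighbours. It does not have three elements and is not $\ne$, so it is equality, and $w_i\ne w_j$. This holds for all $i\ne j$. Hence there are only two variables and they are identically equal, a contradiction.

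*Step 2. Let $D$ be a member for $(Z,X,X')$ whose projections to $(Z,X)$ and $(Z,X')$ lie in $\{E_1,E_2\}$. If $X$ and $X'$ are not identically equal on $D$, then $D$ has a point $(z,x,x')$ with $x\neq x'$ and $(z,0)\in G$.*

This is trivial in Case 3. In Case 2, we need such a point with $z=11$.

Since $\le$ on $P$ is not in $\mathcal F$, some polymorphism fails to preserve it. Identifying its arguments gives a ternary polymorphism $g$ with $g(0,0,1)=1$ and $g(0,1,1)=0$. Since $g$ preserves $\vee$, the second equation forces $g(1,y,z)=1$ for all $y,z\in P$.

By symmetry, we may assume that $D$ contains the point $(0,1,1,0)$. It also contains points of the forms $(0,1,*,1)$ and $(1,1,*,1)$. Applying $g$ to these three points gives $(1,1,1,0)\in D$.

*Step 3. A sequence of moments vanishes.*

Let $\phi$ be $1$ if $\mathbf R_{ZX}=E_1$, $-1$ if $\mathbf R_{ZX}=E_2$, and $0$ otherwise. Write $X\sim Y$ for the event that $X\vee Y$ holds at every point of $\mathbf R$. For $0\le k\le11$, put
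$$\xi=\phi\prod_{j\le k}\mathbf 1[X\sim Y_j].$$
Define $\phi'$ and $\xi'$ in the same way with $X'$ in place of $X$. Let $H_k$ be the event that $\mathbf R_Z=C$ and $\mathbf R_{ZY_j}=G$ for all $j\le k$.

The swap changes the sign of $\xi$. It preserves probabilities by Proposition 5. By Step 1, it fixes each value of $\mathbf R_{ZY_1\dots Y_k}$ on $H_k$. So the conditional expectation of $\xi$ given this projection vanishes on $H_k$. By neutrality, $\xi$ and $\xi'$ are conditionally independent given this projection. Hence $E[\mathbf 1_{H_k}\xi\xi']=0$.

Now condition on $\mathbf R_{ZXX'}$ instead. The projections $\mathbf R_{ZXX'Y_j}$ are then independent and identically distributed. Write $Y=Y_1$ and
$$q=\Pr(\mathbf R_{ZY}=G,\ X\sim Y,\ X'\sim Y\mid \mathbf R_{ZXX'}).$$
We obtain
$$E[\phi\,\phi'\,q^k]=0,\qquad 0\le k\le 11.\tag{8}$$

*Step 4. The value of $q$ detects whether $X=X'$.*

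Let
$$p=\Pr(\mathbf R_{ZY}=G,\ X\sim Y\mid\mathbf R_{ZX}=E_1).$$
By Proposition 5, the same number results with $E_2$ in place of $E_1$, or with $X'$ in place of $X$.

Let $D$ be a value of $\mathbf R_{ZXX'}$ on which $\phi\phi'\ne0$. By neutrality, conditioning on $D$ instead of its projection does not change $p$. If $X=X'$ on $D$, then $q(D)=p$.

Otherwise, Step 2 gives, without loss of generality, a point $(z,1,0)\in D$ with $(z,0)\in G$. Consider
$$B=D\bowtie G\bowtie(X\vee Y).$$
This member projects onto $D$, as we see by taking $Y=1$. It projects onto $G$, as we see by taking $X=1$. So it is typed and has positive probability. It satisfies $X\sim Y$, but the point $(z,1,0,0)$ violates $X'\sim Y$. Hence $q(D)<p$.

*Step 5. Interpolation.*

The member $D$ is determined by its fibres over the points $z\in C$. A fibre is determined by its two projections unless both are $P$, and then (7) leaves three possibilities. If the two projections of $D$ are $(E_1,E_1)$, there are two such fibres. If they are $(E_1,E_2)$, there is one. The other cases are obtained by the swap, which preserves $q$. So $q$ takes at most $9+3=12$ values where $\phi\phi'\neq0$.

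Choose a polynomial $h$ of degree at most $11$ with $h(p)=1$ that vanishes at all the other values. (This is the annihilator device used for few-distance sets in [3].) By (8) and Step 4,
$$0=E[\phi\phi'h(q)]=\Pr(\phi\ne0\text{ and }X=X'\text{ on }\mathbf R).$$
The last probability is positive, because $E_1\bowtie\{X=X'\}$ is typed. This contradiction completes the proof. □

We can now state the dichotomy.

**Theorem 6.** *For a conservative family $\mathcal F$, the following statements are equivalent.*

1. *$\mathcal F$ is rectangular.*
2. *There is a repair on some set of at least 16 variables.*
3. *On every finite set of variables there are repairs whose compositions converge to the JVD composition, uniformly over dominated pairs.*

*For the family of all nonempty sets, a repair on $\Phi$ exists if and only if $|\Phi|\le2$.*

*Proof:* Theorem 4 shows that 1 implies 3, and 3 implies 2. Theorem 5 shows that 2 implies 1.

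The family of all nonempty sets contains $\le$, so it has no repair when $|\Phi|\ge3$. For two variables, choose the two projections independently from positive BPAs, and then choose uniformly among the sets with these projections. The result is a positive neutral BPA, so Theorem 2 applies. For fewer variables, every positive BPA is neutral. □

## 7. Comparison with the D-S Theory

Nonnegativity is essential in Theorem 5. For the family of all nonempty sets, the signed function
$$\iota(B)=(-1)^{|B|+1}$$
satisfies (2). It is one of Snowden's two measures [18]. The calculus that it defines is a familiar one.

Let $c_\mu(B)=\sum_{A\supseteq B}\mu(A)$ be the commonality function of a BPA $\mu$. For nonempty $B$, put $\mu^*(B)=(-1)^{|B|+1}c_\mu(B)$. The map $\mu\mapsto\mu^*$ commutes with marginalization. By linearity it is enough to check this for a single focal element $A$. For nonempty $A'\subseteq A_r$,
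$$\sum_{B\subseteq A:\ B_r=A'}(-1)^{|B|}=(-1)^{|A'|},$$
because $B$ is obtained by choosing a nonempty subset of each of $|A'|$ fibres, and each fibre contributes the factor $-1$.

The density of $\mu^*$ with respect to the signed $\iota$ is $c_\mu$. Multiplying and dividing densities, as in Theorem 2, is therefore Dempster's rule and the D-S removal operator. Consequently, when the commonality function of $\sigma^{\downarrow v}$ has no zeros, formula (3) applied to $\rho^*$ and $\sigma^*$ gives the D-S composition of [11] in these coordinates. Thus the D-S theory is itself a signed counterpart of a repair.

## 8. Summary and Conclusions

The JVD composition is not the composition operator of a VBS on three or more variables. For conservative families of focal elements, we have determined how close a VBS of ordinary BPAs can come while keeping the JVD rule for replacing a positive marginal. Rectangular families admit arbitrarily good approximations on every finite set of variables. All other conservative families admit no such VBS on 16 or more variables.

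The repairs also have a direct interpretation. Each BPA is a likelihood function for one random relation whose projections are conditionally independent, and combination multiplies these likelihoods.

Two questions remain open. We proved that rectangularity is sufficient for every family, but that it is necessary only for conservative families. We do not know whether it is necessary in general. We also do not know the smallest number that can replace 16 in Theorem 6.
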